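# Maxout vs Channel-Out under Dropout: The Storage Capacity of One Hidden Layer on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

*Channel-out networks were proposed on the hypothesis that, under dropout, sparse pathways store more information than maxout units do. We prove this for one hidden layer of $K$ groups of fixed size, with standard Gaussian inputs of dimension $d\ge(\ln K)^4$, as $K\to\infty$. Without dropout, maxout networks and channel-out networks with at least three channels per group both store $\Theta(Kd\ln K)$ random labels at small cross-entropy. When hidden outputs are dropped at any fixed rate in $(0,1)$, these channel-out networks keep that order, while maxout and ReLU networks fall to $\Theta(Kd\ln\ln K)$. Above a constant multiple of these sample sizes, no choice of weights does appreciably better than guessing. In the same setting we show that $O(Kd\ln\ln K)$ examples suffice for the dropout training loss of a maxout network to bound its test error, for any label distribution and with no restriction on the weights. The results concern which weights exist, not which weights a training algorithm finds.*

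## 1. Introduction

A maxout unit [10] outputs the largest of several affine candidates. A channel-out group [20], developed independently as a local winner-take-all block [17], also sends the winner along its own outgoing link. Wang and JaJa [20] argued that dropout [11] makes stored patterns interfere, and that encoding them on sparse pathways limits the damage. They concluded that channel-out with dropout should hold more information than maxout with dropout. Their evidence for this was experimental, and their universal approximation theorem involves neither dropout nor the number of weights.

In this paper we settle the comparison for one wide hidden layer on Gaussian inputs, with channel-out groups of size at least three. We measure information by the number of random labels that can be fitted. Under dropout, channel-out stores order $\ln K$ labels per weight and maxout stores order $\ln\ln K$. Without dropout both store order $\ln K$, so the unbounded gap is caused by dropout.

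The main work is the upper bound for maxout. Counting sign patterns cannot give it, since the same networks store more without dropout. Norm-based bounds cannot give it either, since the units may have wildly different scales. We prove it through a covering lemma for monotone units that allows a different response curve at every training example.

## 2. Counting vs Norms: The Model and Earlier Bounds

A network has $K$ groups, each with $k$ affine candidates $a_{j,1},\dots,a_{j,k}$ on $\mathbb R^d$. A *channel-out* group contributes

$$h_j(x)=v_{j,l}\,a_{j,l}(x),\qquad l=\text{the least index maximizing }a_{j,l}(x).$$

A *maxout* group is the special case $v_{j,1}=\dots=v_{j,k}$. A ReLU unit is a maxout group with all candidates but one equal to zero. Both channel-out and maxout networks have about $Kkd$ weights.

With dropout rate $p$ and $q=1-p$, the test-time output and the training output are

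$$f=b+\sum_jh_j,\qquad f_\xi=b+\sum_j\frac{\xi_j}{q}h_j,$$

where the $\xi_j$ are independent Bernoulli$(q)$ variables. Only one channel of a group is open, so dropping channels separately gives $f_\xi(x)$ the same law. For examples $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$, the dropout loss and the dropout error are

$$L_p=\frac1n\sum_i\mathbb E_\xi\ln\big(1+e^{-y_if_\xi(x_i)}\big),\qquad \mathrm{err}_p=\frac1n\sum_i\mathbb P_\xi\big(y_if_\xi(x_i)\le0\big).$$

Dropout training minimizes $L_p$. The zero network has $L_p=\ln2$.

**Standing assumptions.** The numbers $k\ge2$ and $p$ are fixed, $K\to\infty$, $d\ge(\ln K)^4$ and $n\ge K$. The examples are i.i.d. with $x_i\sim N(0,I_d)$. "With high probability" means with probability tending to one.

Without dropout, one hidden layer of threshold or ReLU units fits order $Kd$ points in general position [5, 6]. For threshold units, counting gives the ceiling $O(Kd\ln K)$ [12], which is attained on specially chosen inputs [15]. Replica calculations describe how capacity depends on the activation function [14, 21]. Baldi and Vershynin [4] proved that sparse targets increase capacity, and pathway codes were studied empirically in [18]. None of these works determines capacity under dropout.

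Complexity bounds for dropout usually assume bounded weights, as in [9]. The closest result is that of Arora, Bartlett, Mianjy and Srebro [2]. They bound the Rademacher complexity of ReLU networks with $\mathbb E\sum_jh_j(x)^2\le r$ by $2\sqrt{Krd/(\beta n)}$, provided that every ReLU retains a fraction $\beta$ of the second moment of its input. A small classification loss does not bound $r$, and no $\beta>0$ works once biases are free. We need neither condition.

## 3. Storage Capacity

### 3.1. Capacity with and without dropout

Let $\Lambda$ be given by Table 1.

| Network | $p=0$ | $0<p<1$ |
|---|---|---|
| Channel-out, $k\ge3$ | $\ln K$ | $\ln K$ |
| Maxout, $k\ge2$, or ReLU | $\ln K$ | $\ln\ln K$ |

Table 1: The order $\Lambda$ of the number of labels stored per weight

***Theorem 1:*** *Under the standing assumptions, let the labels be uniform and independent of the inputs. For each entry of Table 1 and each $\epsilon>0$ there are $c,C>0$, depending only on $k,p,\epsilon$, such that:*

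*(a) if $n\le cKd\Lambda$, then with high probability some network has $L_p\le\epsilon$;*

*(b) if $n\ge CKd\Lambda$, then with high probability every network has $L_p\ge\ln2-\epsilon$.*

In particular, suppose $0<p<1$ and $\ln\ln K\ll n/(Kd)\ll\ln K$. Then the optimal dropout loss tends to $0$ for channel-out and to $\ln 2$ for maxout.

### 3.2. Thin pathways survive dropout

Consider a channel-out group with candidates $1+\tau$, $1+w\cdot x$ and $1-w\cdot x$. Its first channel opens only on the slab $|w\cdot x|\le\tau$. We show that a slab of probability about $1/K$ can be oriented to miss every negative example while containing order $d\ln K$ positive ones. Many such slabs cover almost every positive example several times, and deleting one of them does no harm outside it. The weights are bounded independently of $K$ and $d$, and only $O(1)$ groups contribute on a typical input.

A maxout network can also isolate a slab, using

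$$(\tau-|t|)_+=(t+\tau)_+-2t_++(t-\tau)_+.\tag{1}$$

This relies on cancellation between units. If one of the three is dropped, the other two disturb about half of the input space. Theorem 1(b) shows that no other maxout construction recovers the lost capacity.

## 4. Dropout as a Regularizer for Maxout

### 4.1. Generalization without weight bounds

***Theorem 2:*** *Under the standing assumptions, let $0<p<1$ and $\epsilon>0$, and let the law of $y$ given $x$ be arbitrary. There is $C=C(k,p,\epsilon)$ such that, if $n\ge CKd\ln\ln K$, then with high probability every maxout network satisfies*

$$\mathbb P\big(yf(x)\le0\big)\le\min\Big\{\frac{L_p}{\ln2},\ C_p\,\mathrm{err}_p\Big\}+\epsilon,$$

*where $C_p$ depends only on $p$.*

With random labels the test error is at least $1/2$. Theorem 1(a) therefore shows that this sample size has the optimal order. It also shows that the same guarantee for channel-out networks with $k\ge3$ needs order $Kd\ln K$ examples.

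### 4.2. Monotone units have few firing patterns

At an input $x$, the dropout noise has standard deviation proportional to

$$S(x)=\Big(\sum_jh_j(x)^2\Big)^{1/2}.$$

Reliable prediction requires a margin comparable to $S(x)$. The difficulty is that $S$ depends on all the units and can vary over arbitrarily many orders of magnitude.

We describe the candidates one at a time, in decreasing order of norm, each relative to the noise made by its predecessors. The relative response of a candidate is an increasing function of $w\cdot x_i$, although a different one for each $i$. We show that such a response is nearly determined by the centroid of the examples it excites, and that relative precision $(\ln K)^{-O(1)}$ in the centroid is enough. Each candidate then costs $O(d\ln\ln K)$ bits. The indicator of a slab is not monotone, which is how channel-out escapes the bound.

## 5. Conclusions

For one wide hidden layer on Gaussian inputs, dropout costs maxout a factor of order $\ln K/\ln\ln K$ in capacity. It costs channel-out with at least three channels only a constant factor. Our construction selects its informative channels rarely, whereas [20] recommends balanced selection. We have not determined the capacity of channel-out groups of size two, nor treated input dropout, deeper networks or efficient training.

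## 6. Acknowledgements

Several ideas are borrowed. Storing examples in slabs goes back to Baum [5]. The second moment argument for symmetric constraints follows [3], and the iterated logarithm for empty Gaussian caps appears in the analysis of the negative perceptron [13]. Recovering a threshold function from its centroid is Chow's idea [7], with robust versions in [8].

# Appendix

Write $\ell=\ln K$, and let $\psi$ clip its argument to $[-1,1]$. For $a(x)=w\cdot x+\beta$ put $\|a\|^2=|w|^2+\beta^2$. The $\zeta_i$ are independent uniform signs. Unless stated otherwise, constants $C$ depend only on $k$, and $K$ is large. We use the following standard facts [1, 16, 19].

- An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. A $\delta$-separated subset of the unit ball of $\mathbb R^d$ has at most $(1+2/\delta)^d$ points.
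- A class of VC dimension at most $V$ has at most $(en/V)^V$ patterns on $n\ge V$ points. Its empirical frequencies converge uniformly when $n/V\to\infty$.
- A class of $[0,R]$-valued functions of pseudo-dimension $V$ has covering numbers $N(\delta)\le(CR/\delta)^{CV}$, for $\delta\le R$, in every empirical $L^2$ metric. Dudley's inequality bounds $\mathbb E\sup_u\langle\zeta,u\rangle$ by $C\sqrt n\int_0^{\mathrm{diam}}\sqrt{\ln N(\delta)}\,d\delta$.
- (Contraction.) If each $\psi_i$ is $L$-Lipschitz, then $\mathbb E\sup_u\sum_i\zeta_i\psi_i(u_i)\le L\,\mathbb E\sup_u\langle\zeta,u\rangle$.
- (Bounded differences.) If $T_1,\dots,T_N$ each change by at most $2$ when one sign is flipped, then $\mathbb E\max_cT_c\le\max_c\mathbb ET_c+\sqrt{2n\ln N}$.

## A. Proof of Theorem 1(a)

Fix $T>0$ and put $\eta=T/K$. Let $\Omega\subset\mathbb R$ have Gaussian measure $\eta$ and be one of the following:

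- the *slab* $[-\tau,\tau]$, in which case put $\lambda=\ell/16$;
- the *tails* $\{|t|>\tau\}$, in which case put $\lambda=(\ln\ell)/32$.

Let $\rho(r)$ be the probability that two standard normals with correlation $r$ both lie in $\Omega$.

***Lemma 1:*** *Take $m\le\lambda d/\eta$ independent Gaussian points, and let $G$ be the set of unit vectors $w$ with $w\cdot x_i\notin\Omega$ for all of them. With high probability, uniformly in $m$, the set $G$ has positive measure and the uniform law $\nu$ on $G$ satisfies $\iint\rho(w\cdot w')\,d\nu\,d\nu\le(1+o(1))\eta^2$.*

**Proof**

1) Put $\delta(r)=\rho(r)-\eta^2$. Since $\Omega$ is symmetric, the Hermite expansion writes $\delta$ as a series in $r^2,r^4,\dots$ with nonnegative coefficients. So $\delta(r)/r^2$ is nondecreasing in $|r|$.

Let $r_0=1/\ell$, and define $r_1>0$ by $1-r_1^2=e^{-16\lambda}$. We claim

$$\lambda\rho(r_1)=o(\eta),\qquad\rho(r_0)\le\ell\eta^2.\tag{2}$$

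For the slab, bounding the joint density gives $\rho(r)\le C\eta^2/\sqrt{1-r^2}$. Since $1-r_1^2=1/K$, this implies (2).

For the tails, $\tau^2\sim2\ell$. Let $\bar\Phi$ be the Gaussian tail function. Since $e^{t^2/2}\bar\Phi(t)$ decreases, for $r\ge0$ we have

$$\rho(r)\le4\bar\Phi\Big(\tau\sqrt{\tfrac2{1+r}}\Big)\le2\eta\exp\Big(-\frac{\tau^2(1-r)}{2(1+r)}\Big).$$

Now (2) follows from $1-r_1\ge\ell^{-1/2}/2$ and $e^{-\tau^2/2}\le C\tau\eta$.

2) Let $Z$ be the normalized measure of $G$, so $\mathbb EZ=(1-\eta)^m$. If $w\cdot w'=r$, then

$$\frac{\mathbb P(w,w'\in G)}{(\mathbb EZ)^2}=\Big(1+\frac{\delta(r)}{(1-\eta)^2}\Big)^m\le e^{2m\delta(r)}.$$

For $|r|\le r_1$, step 1 gives $2m\delta(r)\le o(1)\,dr^2$ uniformly. For $|r|>r_1$, we have $2m\delta(r)\le2\lambda d\le-\frac d8\ln(1-r^2)$.

The overlap of two uniform unit vectors has density $c_d(1-r^2)^{(d-3)/2}$, where $c_d\sim\sqrt{d/2\pi}$. Let $g(r)$ be this density times $e^{2m\delta(r)}$. Then $g(r)\le c_de^{-(1/2-o(1))dr^2}$ for $|r|\le r_1$, and $g(r)\le c_de^{-dr^2/4}$ for all $r$. Using (2) and $d\ge\ell^4$,

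$$\int g\le1+o(1),\qquad\int g\,\delta\le\frac{C\ell^3\eta^2}{d}+C\eta e^{-dr_0^2/4}=o(\eta^2).$$

The first bound and Chebyshev's inequality give $Z\ge\mathbb EZ/2$ with high probability. The second bound and Markov's inequality then give $\iint\delta\,d\nu\,d\nu=o(\eta^2)$ with high probability. Q.E.D.

**Proof of Theorem 1(a)**

1) Let $n\le\lambda Kd/T$. Condition on the labels and apply Lemma 1 to the negative examples. For a fresh Gaussian $x$, the variable $\nu\{w:w\cdot x\in\Omega\}$ has mean $\eta$ and variance $o(\eta^2)$.

Put $\Omega'=(-\tau,\tau)$ for the slab and $\Omega'=(\tau,\infty)$ for the tails. Since $\nu$ is symmetric, $\nu\{w:w\cdot x\in\Omega'\}\ge\eta/4$ with probability $1-o(1)$.

2) Draw $\lfloor K/3\rfloor$ vectors $w_j$ independently from $\nu$. Call $x$ *missed* if no $j$ has both $\xi_j=1$ and $w_j\cdot x\in\Omega'$. The probability of a miss is at most

$$(1-q\eta/4)^{\lfloor K/3\rfloor}+o(1)\le e^{-qT/13}.$$

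Fix vectors $w_j\in G$ for which this bound holds over $x$ and $\xi$. The positive examples are independent of this choice. By Hoeffding's inequality, their miss probabilities sum to at most $n(e^{-qT/13}+o(1))$ with high probability.

3) Fix $H>0$. For each $j$ we build a nonnegative module that vanishes when $w_j\cdot x\notin\Omega$ and is at least $2H$ at every example with $w_j\cdot x_i\in\Omega'$.

- For channel-out, use the slab and the group of Section 3.2. Give the first channel output weight $2H$ and the others weight zero. Any further candidates are zero.
- For maxout or ReLU with $p>0$, use the tails and a large multiple of $(w_j\cdot x-\tau)_+$.
- For maxout or ReLU with $p=0$, use the slab and a large multiple of (1) at $t=w_j\cdot x$.

Set the unused groups to zero and take $b=-H$. Negative examples have output $-H$. Positive examples have output at least $H$ unless missed, and at least $-H$ always. Thus

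$$L_p\le e^{-H}+(H+1)\big(e^{-qT/13}+o(1)\big).$$

Choose $H$ and then $T$ large. Q.E.D.

## B. Proof of Theorem 1(b) when $\Lambda=\ln K$

This is the classical counting argument, and it suffices to treat channel-out networks with any $k\ge2$. The winners on the sample are determined by at most $Kk^2$ halfspaces. Given the winners, $f(x_i)$ is linear in $b$ and the coefficients of the functions $v_{j,l}a_{j,l}$. So there are at most $(en/d)^{CKd}$ patterns $(\operatorname{sgn}f(x_i))_i$, where $\operatorname{sgn}0=-1$.

If $n/(Kd\ln K)$ exceeds a large constant, Hoeffding's inequality shows that with high probability every pattern has empirical correlation at most $\epsilon$ with the labels. The same then holds for

$$\psi\Big(\frac f{2\ln2}\Big)=\frac12\int_{-1}^1\operatorname{sgn}(f-2t\ln2)\,dt.$$

By Jensen's inequality and the tangent line at zero,

$$\mathbb E_\xi\ln(1+e^{-yf_\xi})\ge\max\{0,\ \ln2-yf/2\}.\tag{3}$$

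The right side is at least $\ln2\,\big(1-y\,\psi(f/(2\ln2))\big)$. Hence $L_p\ge\ln2-\epsilon$. Q.E.D.

## C. The covering lemma for monotone units

In this section $Kd\le n\le K^2d$. Fix an $\ell^{-4}$-net $\mathcal N$ of the unit sphere with at most $(3\ell^4)^d$ points. Put

$$J(u)=\{i:|u\cdot x_i|\le2\ell^{-3}\},\qquad m=\lceil2\ell^3\rceil.$$

Call a sequence of unit vectors *spread* if each has distance at least $1/10$ from the span of its predecessors.

***Lemma 2:*** *With high probability the sample has the following properties.*

*(G1) For every unit $v$, we have $\sum_i(v\cdot x_i)^2\le Cn$. Fewer than $d$ indices have $|v\cdot x_i|>\ell$, and the sum of $|v\cdot x_i|$ over them is at most $d\ell$.*

*(G2) For every affine $a\ne0$, at most $6d$ indices have $|a(x_i)|\le4K^{-5}\|a\|$.*

*(G3) For every spread sequence $u_1,\dots,u_m$ in $\mathcal N$ and every index set $I$,*

$$\sum_{l=1}^m\big(|J(u_l)\cap I|-8d\big)_+\le m\ell^{-2}|I|.$$

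**Proof**

1) There are at most $e^{3d\ell}$ sets of $d$ indices. So with high probability every $d\times d$ submatrix of the data has squared norm at most $Cd\ell$, and the whole matrix has squared norm at most $Cn$. This gives (G1), using Cauchy–Schwarz for the last claim.

2) If $\|a\|=1$, the density of $a(x)$ on $[-1/4,1/4]$ is bounded by an absolute constant. Hence

$$\mathbb P(|a(x)|\le t)\le Ct\quad\text{for all }t>0.\tag{4}$$

Take a $K^{-6}$-net of these affine functions. The probability that some member has absolute value at most $5K^{-5}$ at $5d$ indices is at most $(3K^6)^{d+1}(CK^{-3})^{5d}=o(1)$. By (G1), passing to the nearest member changes $a(x_i)$ by more than $K^{-5}$ at fewer than $d$ indices. This gives (G2).

3) Suppose (G3) fails. Discard each $l$ for which $J_l=J(u_l)\cap I$ has size below $\max\{8d,|I|/(2\ell^2)\}$. The remaining vectors are spread, and their sets have total size

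$$N>\tfrac12m\ell^{-2}|I|\ge\ell|I|.$$

In particular $N\ge8d$ and $|I|\ge8d$.

For given $N$, there are at most $N2^N$ choices of the sizes of $I$ and the $J_l$. Given the sizes, there are at most $(eK^2)^{|I|}\le e^{3N}$ choices of $I$, at most $(3\ell^4)^{N/8}$ choices of the vectors, and at most $(2e\ell^2)^N$ choices of the sets $J_l\subset I$.

Conditionally on the earlier projections of $x_i$, the variable $u_l\cdot x_i$ has standard deviation at least $1/10$. So the $N$ required incidences have probability at most $(16\ell^{-3})^N$. The total failure probability is at most $\sum_{N\ge8d}(C\ell^{-1/2})^N=o(1)$. Q.E.D.

Fix a maximal $K^{-12}$-separated subset $\Theta$ of the unit ball. Then $\ln|\Theta|\le Cd\ell$.

***Lemma 3:*** *Assume (G1) and (G3), and let $\varphi_1,\dots,\varphi_n:\mathbb R\to[0,B]$ be any nondecreasing functions. There is $\Theta'\subset\Theta$ with $\ln|\Theta'|\le Cd\ln\ell$ such that every $w\in\Theta$ has some $w'\in\Theta'$ and a set $E$ of at most $17d$ indices with*

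$$\sum_{i\notin E}|\varphi_i(w\cdot x_i)-\varphi_i(w'\cdot x_i)|\le5\ell^{-2}\Big(Bd+\sum_i\varphi_i(w'\cdot x_i)\Big).$$

**Proof**

1) Rescale so that $B=1$. Define

$$\mu(w)=d+\sum_i\varphi_i(w\cdot x_i),\qquad c(w)=\sum_i\varphi_i(w\cdot x_i)\,x_i.$$

By (G1), $|c(w)|\le\ell\mu(w)$. Sort the points of $\Theta$ first by the dyadic interval $[\mu_0,2\mu_0)$ containing $\mu(w)$. Then sort them by the location of $c(w)$, using cells of diameter at most $\ell^{-5}\mu_0$. This gives at most $C\ell(C\ell^6)^d$ classes.

Fix a class. For two members $w,w'$ write $\Delta_i=|\varphi_i(w\cdot x_i)-\varphi_i(w'\cdot x_i)|$. Call them *close* if $\sum_{i\notin E}\Delta_i\le5\ell^{-2}\mu_0$ for some $E$ with $|E|\le17d$. We show that a subset with no close pair has at most $e^{Cd}$ members. Taking a maximal such subset of each class then proves the lemma.

2) Call $u\in\mathcal N$ *heavy for $w$* if $\sum_{i\in J(u)}\varphi_i(w\cdot x_i)$ exceeds $2\ell^{-2}\mu_0$ after its $8d$ largest terms are deleted. With $I_s=\{i:\varphi_i(w\cdot x_i)>s\}$, this trimmed sum equals

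$$\int_0^1\big(|J(u)\cap I_s|-8d\big)_+\,ds.$$

Since $\int_0^1|I_s|\,ds\le2\mu_0$, integrating (G3) shows that no spread sequence consists of $m$ heavy vectors. Hence every vector heavy for $w$ lies within $1/10$ of one subspace $V_w$ of dimension less than $m$.

3) Let $w\ne w'$ belong to the class, and put $v=(w-w')/|w-w'|$. Monotonicity gives

$$\sum_i|v\cdot x_i|\,\Delta_i=v\cdot\big(c(w)-c(w')\big)\le\ell^{-5}\mu_0.$$

So the indices with $|v\cdot x_i|>\ell^{-3}$ contribute at most $\ell^{-2}\mu_0$ to $\sum_i\Delta_i$.

Let $u\in\mathcal N$ be nearest to $v$. By (G1), all but $d$ of the remaining indices lie in $J(u)$. If $u$ is heavy for neither $w$ nor $w'$, deleting $16d$ more indices leaves a contribution of at most $4\ell^{-2}\mu_0$ from $J(u)$, and the pair is close. Thus, for a pair that is not close, $v$ lies within $1/8$ of $V_w$ or of $V_{w'}$.

4) Let $N(R)$ be the largest size of a subset $Y$ of the class with no close pair and diameter at most $R$. By step 3 and averaging, some $w\in Y$ has at least $(|Y|-1)/2$ other members within $R/8$ of $w+V_w$.

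Their projections lie in a ball of radius $R$ in that affine space, which is covered by $17^m$ balls of radius $R/8$. These members therefore split into $17^m$ sets of diameter at most $R/2$, and

$$N(R)\le1+2\cdot17^mN(R/2).$$

Since $N(R)=1$ for $R<K^{-12}$, we get $\ln N(2)\le Cm\ell\le C\ell^4\le Cd$. Q.E.D.

## D. The complexity of normalized maxout networks

Absorb the absolute output weights into the candidates, so that $h_j=\sigma_j\max_{t\in j}a_t$ with $\sigma_j=\pm1$. Here $t$ runs over the $M=Kk$ candidates, and $t\in j$ means that $t$ belongs to group $j$. Put $\alpha_j=\min_{t\in j}\|a_t\|$. For any $s>0$ with $s^2\ge b^2/K+\sum_j\alpha_j^2$, define

$$D(x)=\Big(s^2+\sum_t(a_t(x))_+^2\Big)^{1/2},\qquad F=f/D.$$

Let $\mathcal F$ consist of all such $F$, over all maxout networks and all admissible $s$.

***Lemma 4:*** *For fixed $\gamma\in(0,1]$ and $n\ge Kd$,*

$$\mathbb E_{x,\zeta}\sup_{F\in\mathcal F}\frac1n\sum_i\zeta_i\,\psi\big(F(x_i)/\gamma\big)\le\frac C\gamma\sqrt{\frac{Kd\ln\ell}{n}}+o(1).$$

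**Proof**

The left side is nonincreasing in $n$, as one sees by averaging over leave-one-out samples. So we may assume $n\le K^2d$ and fix a sample satisfying Lemma 2. Dividing the network by $s$, we may take $s=1$. We will discard $O(Kd+n/\ell)$ indices, which may depend on the network. Their contribution is within the claimed bound.

1) *Negative parts.* We have

$$\max_{t\in j}a_t=\max_{t\in j}(a_t)_+-\min_{t\in j}(-a_t)_+.$$

By (G1), the last minimum is at most $2\ell\alpha_j$ outside $d$ indices, which we discard.

Let $\mathcal R$ be the set of vectors $\big(\min\{2\ell,(a'_1(x_i))_+,\dots,(a'_k(x_i))_+\}\big)_i$, where the $a'_l$ are affine and $\|a'_1\|\le1$. On the retained indices,

$$f(x_i)=U_i+\sum_j\sigma_j\max_{t\in j}(a_t(x_i))_+,$$

where $U$ belongs to

$$\mathcal U=\Big\{b\mathbf 1+\sum_jc_jR_j:\ |b|\le\sqrt K,\ \sum_jc_j^2\le1,\ R_j\in\mathcal R\Big\}.$$

Note that $|U_i|\le3\ell\sqrt K$.

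The class defining $\mathcal R$ has pseudo-dimension at most $Cd$, because its subgraphs are Boolean combinations of $k+2$ halfspaces. It contains zero, and by (G1) its empirical $L^2$ radius is at most $C$. For fixed weights $\omega_i\in[0,1]$, Dudley's inequality gives $\mathbb E\sup_{R\in\mathcal R}|\sum_i\zeta_i\omega_iR_i|\le C\sqrt{nd\ln\ell}$. Since $\sum_j|c_j|\le\sqrt K$,

$$\mathbb E\sup_{U\in\mathcal U}\sum_i\zeta_i\omega_iU_i\le C\sqrt{nKd\ln\ell}.\tag{5}$$

2) *Rounding.* Let $A_t$ be the least power of two that is at least $\max\{1,\|a_t\|\}$. Renumber the candidates so that $A_1\ge\dots\ge A_M\ge A_{M+1}:=1$. Round the coefficients of $a_t/A_t$ to the nearest $w_t\in\Theta$ and $\beta_t\in K^{-12}\mathbb Z\cap[-1,1]$. Put $z_t(i)=w_t\cdot x_i+\beta_t$ and

$$g_t(i)=A_t\,\chi(z_t(i)),\qquad\chi(z)=\min\{z,2\ell\}\,\mathbf 1_{\{z\ge K^{-5}\}}.$$

By (G1) and (G2), after discarding $Cd$ indices per candidate we have

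$$|z_t(i)|\le2\ell,\qquad|z_t(i)-a_t(x_i)/A_t|\le2\ell K^{-12},$$

and also $|a_t(x_i)|\ge2K^{-5}A_t$ whenever $A_t>1$. It follows that

$$|g_t(i)-(a_t(x_i))_+|\le2K^{-5}D(x_i).$$

For $A_t=1$ this uses $D\ge1$. For $A_t>1$, either both terms vanish or the error is at most $\ell K^{-7}a_t(x_i)$.

We use an elementary observation twice. Suppose a ratio has absolute value at most $4\ell\sqrt K$, and its numerator and denominator each change by $O(\ell K^{-4})$ times the denominator. Then the ratio changes by $o(1)$. Consequently, on the retained indices, $F(x_i)$ is uniformly within $o(1)$ of

$$F'_i=\frac{U_i+\sum_j\sigma_j\max_{t\in j}g_t(i)}{D'_i},\qquad D'_i=\Big(1+\sum_tg_t(i)^2\Big)^{1/2}.$$

3) *Shortening gaps between scales.* Let $\Gamma$ be the least power of two that is at least $K^{10}$. Keeping $A_{M+1}=1$ and the $z_t$ fixed, replace every ratio $A_t/A_{t+1}$ that exceeds $\Gamma$ by $\Gamma$. We claim that each $F'_i$ changes by $o(1)$.

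Let $t_0$ be the first index with $g_t(i)\ne0$. If there is none, or if no ratio with $t\ge t_0$ is shortened, then $F'_i$ is unchanged. Otherwise let $t_1\ge t_0$ be the first shortened ratio.

Both before and after the change, $D'_i\ge K^{-5}A_{t_0}$. Also, the quantities $1$, $|U_i|$ and $g_t(i)$ for $t>t_1$ sum to at most $C\ell KA_{t_0}/\Gamma$. By the observation, deleting them changes $F'_i$ by $o(1)$. The surviving terms are all multiplied by one common factor, which leaves the ratio unchanged. This proves the claim.

From now on we use the shortened scales. The ordering, signs, scales and biases $\beta_t$ together have at most $e^{CK\ell}$ possible values.

4) *A short description.* We choose approximations $\tilde w_1,\dots,\tilde w_M$ in turn. Write

$$\tilde g_t(i)=A_t\chi(\tilde w_t\cdot x_i+\beta_t),\qquad\tilde D_t(i)^2=1+\sum_{t'\le t}\tilde g_{t'}(i)^2.$$

Given the earlier choices, define

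$$s_t(i)=\max\{\tilde D_{t-1}(i),K^{-5}A_t\},\qquad\varphi_{t,i}(z)=\ln\Big(1+\frac{A_t^2\chi(z+\beta_t)^2}{s_t(i)^2}\Big).$$

These functions are nondecreasing and bounded by $B=C\ell$. Let $\tilde w_t$ be the approximation to $w_t$ supplied by Lemma 3.

The *description* of the network consists of the discrete data of step 3 and all the $\tilde w_t$. The set from which $\tilde w_t$ is chosen depends only on the earlier part of the description. So there are at most $e^{CKd\ln\ell}$ descriptions.

For each $i$ we have

$$\sum_t\varphi_{t,i}(\tilde w_t\cdot x_i)\le C\ell.\tag{6}$$

Indeed, the first nonzero term, say with index $t_0$, is at most $B$. Each later term is at most $\ln(\tilde D_t(i)^2/\tilde D_{t-1}(i)^2)$. Since the scales decrease and $\tilde D_{t_0}(i)\ge K^{-5}A_{t_0}$, these terms sum to at most $\ln(1+4M\ell^2K^{10})$.

5) *Residuals.* Put $\Delta_{t,i}=|\varphi_{t,i}(w_t\cdot x_i)-\varphi_{t,i}(\tilde w_t\cdot x_i)|$. Let $E_t$ consist of the $17d$ indices with the largest $\Delta_{t,i}$, with ties broken by index, together with all $i$ for which $\Delta_{t,i}>1/2$. Lemma 3 and (6) give

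$$\sum_t\sum_{i\notin E_t}\Delta_{t,i}\le5\ell^{-2}(MBd+C\ell n)\le\frac{Cn}\ell,\qquad\sum_t|E_t|\le17Md+\frac{Cn}\ell.\tag{7}$$

Write $\tilde D_i=\tilde D_M(i)$. For $i\notin E_t$ we claim

$$(g_t(i)-\tilde g_t(i))^2\le3\Delta_{t,i}\tilde D_i^2.\tag{8}$$

Assume that the two values are not both zero. Then $s_t(i)\le\tilde D_i$. This is clear if $\tilde g_t(i)\neq0$. If $\tilde g_t(i)=0$, then $\Delta_{t,i}\le1/2<\ln2$ forces $s_t(i)>g_t(i)\ge K^{-5}A_t$, so $s_t(i)=\tilde D_{t-1}(i)$. Now (8) follows from

$$(g-\tilde g)^2\le|g^2-\tilde g^2|\le(e^\Delta-1)(s_t^2+\tilde g^2).$$

Define

$$r_j(i)=\frac{\sigma_j}{\tilde D_i}\Big(\max_{t\in j}g_t(i)-\max_{t\in j}\tilde g_t(i)\Big)\quad\text{for }i\notin\bigcup_{t\in j}E_t,$$

and $r_j(i)=0$ otherwise. By (7) and (8), $\sum_j|r_j|^2\le Cn/\ell$.

For a fixed description, $r_j$ is determined by $(w_t)_{t\in j}$, so it has at most $|\Theta|^k\le e^{Cd\ell}$ possible values. Let $Z_j$ be the maximum of $|\langle\zeta,r\rangle|/|r|$ over the nonzero ones, or zero if there are none. Hoeffding's inequality gives $\mathbb EZ_j^2\le Cd\ell$. By Cauchy–Schwarz,

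$$\mathbb E\sup_{(r_j)}\sum_j\langle\zeta,r_j\rangle\le\sqrt{Cn/\ell}\,\sqrt{CKd\ell}\le C\sqrt{nKd}.\tag{9}$$

6) *Combining the bounds.* Discard $\bigcup_tE_t$. By the triangle inequality, (7) and (8), the sum of $(D'_i/\tilde D_i-1)^2$ over the retained indices is at most $Cn/\ell$. Also $|\psi(u)-\psi(\theta u)|\le|\theta-1|$ for $\theta>0$. So, with average error $o(1)$, we may replace $\psi(F(x_i)/\gamma)$ on the retained indices by

$$\psi\Big(\frac1\gamma\Big[\tilde F_i+\sum_jr_j(i)+\frac{U_i}{\tilde D_i}\Big]\Big),\qquad\tilde F_i=\frac{\sum_j\sigma_j\max_{t\in j}\tilde g_t(i)}{\tilde D_i}.\tag{10}$$

The description determines both $\tilde F$ and $\tilde D$.

For each description $c$, let $T_c(\zeta)$ be the supremum of the inner product of $\zeta$ with the vector (10), over its possible residuals and over $U\in\mathcal U$. Contraction, (5) and (9) give $\mathbb ET_c\le C\gamma^{-1}\sqrt{nKd\ln\ell}$. By bounded differences, taking the maximum over the $e^{CKd\ln\ell}$ descriptions adds at most $C\sqrt{nKd\ln\ell}$. Q.E.D.

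## E. Proofs of Theorem 2 and of Theorem 1(b) when $\Lambda=\ln\ln K$

Let $0<p<1$ and $0<\epsilon<0.3$. The constants $C_1,C_2,C_3\ge1$ below depend only on $k,p,\epsilon$.

1) *Dropout noise.* At a fixed example, $X=y(f_\xi-f)$ has mean zero, variance $(p/q)S^2$ and fourth moment $O_p(S^4)$. By Hölder's inequality, $\mathbb E(-X)_+=\mathbb E|X|/2$ is at least a constant multiple of $S$. The Paley–Zygmund inequality then gives $\kappa=\kappa(p)>0$ with $\mathbb P(X\le-2\kappa S)\ge\kappa$. Thus

$$yf\le\kappa S\quad\Longrightarrow\quad\mathbb P_\xi(yf_\xi\le0)\ge\kappa\ \text{ and }\ \mathbb E_\xi\ln(1+e^{-yf_\xi})\ge\kappa^2S.\tag{11}$$

2) *Comparing $D$ with $S$.* Fix a small $\theta>0$. By (4) and uniform convergence for slabs, with high probability every affine $a\ne0$ has $|a(x_i)|\le\theta\|a\|$ at no more than $C\theta n$ indices. Hence each group has $|h_j(x_i)|<\theta\alpha_j$ at no more than $Ck\theta n$ indices.

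Choose $\theta$ with $2Ck\theta\le\epsilon$. By Markov's inequality, at all but $\epsilon n$ indices the groups with $|h_j(x_i)|\ge\theta\alpha_j$ carry at least half of $\sum_j\alpha_j^2$. Call these indices *good*. At a good index, $\sum_j\alpha_j^2\le2S^2/\theta^2$.

At every input, $\sum_t(a_t)_+^2\le kS^2$ and $b^2/K\le2f^2+2S^2$. For any $s_1>0$, take $s^2=s_1^2+b^2/K+\sum_j\alpha_j^2$. Then at good indices

$$s_1^2\le D^2\le s_1^2+C_1(S^2+f^2).\tag{12}$$

3) *The loss.* Take $s_1$ to be a large constant and $\gamma=2\ln2/s_1$. We claim that at each good index

$$\mathbb E_\xi\ln(1+e^{-yf_\xi})\ge\ln2\,\big(1-y\psi(F/\gamma)\big)-\epsilon.\tag{13}$$

Put $u=yf$ and $z=us_1/(2D)$. Then $y\psi(F/\gamma)\ln2$ equals $z$ clipped to $[-\ln2,\ln2]$. There are three cases.

- If $u\le0$, then (13) follows from (3) and $D\ge s_1$.
- If $0<u\le\kappa S$ and $S\ge\kappa^{-2}$, the loss is at least $1$ by (11).
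- Otherwise $u>0$ and $S\le u/\kappa+\kappa^{-2}$, so (12) gives $D^2\le s_1^2+C_2(1+u^2)$. The resulting lower bound on $z$ increases with $u$, and for large $s_1$ it gives $z\ge(1-\epsilon)\min\{u/2,1\}$. So either $z\ge\ln2$ or $z\ge u/2-\epsilon$. In both cases (3) gives (13).

Including the other indices, we obtain

$$\frac{\ln2}n\sum_i\big(1-y_i\psi(F(x_i)/\gamma)\big)\le L_p+3\epsilon.$$

4) *Passing to the population.* Apply symmetrization and McDiarmid's inequality [16] to the functions $y\psi(F(x)/\gamma)$. With high probability, their empirical means exceed their expectations by at most twice the quantity in Lemma 4, plus $o(1)$. This is at most $\epsilon$ when $n\ge C(k,p,\epsilon)Kd\ln\ln K$. Hence every maxout network satisfies

$$\ln2\cdot\mathbb E\big[1-y\psi(F(x)/\gamma)\big]\le L_p+4\epsilon.$$

For random labels the left side equals $\ln2$, which gives Theorem 1(b). In general it is at least $\ln2\cdot\mathbb P(yf\le0)$, which gives the first bound of Theorem 2.

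5) *The error.* Now let $s_1$ be the least nonzero value of $|f(x_i)|$, or $1$ if there is none. At a good index with $yf>\kappa S$, (12) gives $D\le C_3\,yf$. There $y\psi(F/\gamma)=1$ for $\gamma=1/C_3$.

By (11), the fraction of indices with $yf\le\kappa S$ is at most $\mathrm{err}_p/\kappa$. So the empirical mean of $1-y\psi(F/\gamma)$ is at most $2\,\mathrm{err}_p/\kappa+2\epsilon$. The class $\mathcal F$ contains every admissible choice of $s$, so the uniform bound of step 4 applies with this $\gamma$ and gives

$$\mathbb P(yf\le0)\le\frac2\kappa\,\mathrm{err}_p+3\epsilon.$$

Rescaling $\epsilon$ completes both proofs.

Q.E.D.
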